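\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\PAG}{\mathcal{P}}
\newcommand{\hP}{\hat{\mathcal{P}}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\MB}{\mathrm{MB}}
\newcommand{\MBp}{\mathrm{MB}^{+}}
\newcommand{\Antp}{\mathrm{Ant}^{+}}
\newcommand{\Dis}{\mathrm{Dis}}
\newcommand{\sto}{\mathrel{*\!\!\rightarrow}}
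\newcommand{\sfrom}{\mathrel{\leftarrow\!\!*}}
\newcommand{\cto}{\mathrel{\circ\!\!\rightarrow}}
\newcommand{\cstar}{\mathrel{\circ\!\!-\!\!*}}
\newcommand{\tstar}{\mathrel{-\!\!*}}
\newcommand{\method}{\textsc{LoCaLS}}
\newcommand{\methodp}{\textsc{LoCaLS}$^{+}$}

\title{Local Causal Structure Learning with Latent Variables and Selection Bias: A Counterexample, a Repair, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local causal discovery seeks the direct causes and effects of one target variable without learning the whole causal graph. Li et al.\ recently proposed the \method{} algorithm for this task. Their main theorem states that, under latent variables and selection bias, it recovers the edges at the target exactly as they appear in the global partial ancestral graph. We show that the completeness half of this theorem is false: on a DAG with seven observed variables, \method{} stops without identifying an identifiable direct effect. We then give a short proof of what is true. With its subroutines made precise, \method{} is sound, and the only mark at the target's edges that it can miss is the tail of an edge directed out of the target. After one change to its waitlist, the original conclusion holds in full, under the original assumptions. The proof consists of three short lemmas and two inductions along the global orientation process. Its main new step is that every identifiable bidirected edge is already identifiable from the Markov blanket of either endpoint.
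\end{abstract}

\section{Introduction}
\label{sec:intro}

Many causal questions concern a single variable $T$: which variables act on it directly, and on which does it act? When latent variables and selection bias are possible, the answers that conditional independences can give are recorded in a partial ancestral graph (PAG) $\PAG$, which the FCI algorithm learns from all observed variables \citep{spirtes2000,zhang2008}. Local methods try to obtain just the edges of $\PAG$ at $T$, at lower cost.

The \method{} algorithm of \citet{li2026a} learns a PAG on the Markov blanket of $T$, keeps its reliable part, and repeats this for every variable that may still be anterior to $T$. Theorem~5 of that paper asserts that, under the Markov and faithfulness conditions and with an independence oracle, the output shows every direct cause and direct effect of $T$ that $\PAG$ shows. Our aim was to simplify its proof. The theorem cannot be proved as stated, because of the following example.

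\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,v/.style={circle,draw,fill=black!5,minimum size=6mm,inner sep=0pt}]
\begin{scope}
\draw[dashed,rounded corners] (-0.5,-1.1) rectangle (3.3,1.1);
\node[v,very thick] (T) at (0,0.6) {$T$};
\node[v] (R) at (0,-0.6) {$R$};
\node[v] (U) at (1.4,0.6) {$U$};
\node[v] (V) at (1.4,-0.6) {$V$};
\node[v] (Y) at (2.8,0) {$Y$};
\node[v] (W) at (4.3,0) {$W$};
\node[v] (Z) at (1.4,-2.3) {$Z$};
\foreach \a/\b in {T/U,T/V,R/U,R/V,U/Y,V/Y,W/Y} \draw[->] (\a)--(\b);
\draw[->,line width=1.6pt] (1.4,-1.1)--(Z);
\node at (3.6,-2.3) {(a) $\M$};
\end{scope}
\begin{scope}[xshift=7cm]
\draw[dashed,rounded corners] (-0.5,-1.1) rectangle (3.3,1.1);
\node[v,very thick] (T) at (0,0.6) {$T$};
\node[v] (R) at (0,-0.6) {$R$};
\node[v] (U) at (1.4,0.6) {$U$};
\node[v] (V) at (1.4,-0.6) {$V$};
\node[v] (Y) at (2.8,0) {$Y$};
\node[v] (W) at (4.3,0) {$W$};
\node[v] (Z) at (1.4,-2.3) {$Z$};
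\foreach \a/\b in {T/U,T/V,R/U,R/V,U/Y,V/Y} \draw[->] (\a)--(\b);
\draw[<->,line width=1.6pt] (1.4,-1.1)--(Z);
\node at (3.6,-2.3) {(b) $\M'$};
\end{scope}
\end{tikzpicture}
\caption{Two graphs that \method{} cannot tell apart. The thick edge stands for five edges, one between $Z$ and each vertex in the box. They are directed into $Z$ in (a) and bidirected in (b).}
\label{fig:counter}
\end{figure}

\begin{example}[A Missed Direct Effect]
\label{ex:counter}
In Fig.~\ref{fig:counter}(a), the variable $W$ makes $Y\to Z$ identifiable, and this in turn makes $T\to Z$ identifiable. But $W$ lies outside the Markov blanket of $T$. After examining that blanket, \method{} has an arrowhead at every neighbor of $T$, so it stops and reports $T\cto Z$. Proposition~\ref{prop:counter} gives the details.
\end{example}

This leaves the following question.
\begin{center}
\begin{minipage}{0.93\linewidth}
$\bigstar$~\textit{How much of the theorem holds, what must change for all of it to hold, and how simply can this be proved?}
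\end{minipage}
\end{center}
Our contributions are as follows.
\begin{itemize}[leftmargin=15pt]
\item We refute Theorem~5 of \citet{li2026a}, and with it stopping rule $\mathcal{R}3$ of their Theorem~4. The refutation does not depend on how the subroutines are interpreted.
\item With the subroutines specified as in Section~\ref{sec:algorithm}, we prove that Example~\ref{ex:counter} shows the only kind of failure. In particular, \method{} finds every identifiable direct cause. We prove the full conclusion for \methodp, which also explores from each $Z$ with $T\cto Z$.
\item Both results follow from one short argument. The original route has nine lemmas, a proposition, two corollaries and four auxiliary theorems. We use none of them. One separating set replaces their case analyses of paths, and we import only four standard facts about global ancestral graphs.
\end{itemize}

\section{Related Work}
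\label{sec:related}

We draw on work about local causal structure (LCS) learning, global causal structure (GCS) learning, and Markov blankets (MBs).

\textbf{LCS learning.}
Expanding one blanket at a time goes back to \citet{wang2014}. \citet{xie2024} extended it to latent variables and introduced the precursor of $\mathcal{R}3$, and \citet{li2026a} added selection bias. Our Lemma~\ref{lem:edges} reproves in one step what the latter obtain from their Theorem~1 and Lemma~8. \citet{li2026b} use the same waitlist for cyclic models, and their Theorem~3 states the validity of local marks that we prove within Proposition~\ref{prop:sound}. \citet[Remark~2]{liu2026} report that the rule of \citet{xie2024} can stop their own algorithm too early when several interventional datasets are combined; we have not compared our example with those in their supplement. We know of no earlier counterexample to the completeness of \method.

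\textbf{GCS learning.}
We rely on the theory of ancestral graphs of \citet{richardson2002} and on the complete orientation rules of \citet{zhang2008}. Lemma~\ref{lem:triangle} is a form of the balanced-triangle property of \citet{ali2005}. Reading non-ancestry off a separating set, and proving completeness by matching the FCI rules one by one, both follow \citet{claassen2011}. Theorem~\ref{thm:closed} is analogous to the result of \citet{schubert2025} that, without latent variables, the equivalence class can be learned on a possibly ancestral set alone. In our setting bidirected edges carry information into such a set, and Theorem~\ref{thm:bidirected} accounts for it.

\textbf{MB learning.}
Blankets are found by the total conditioning test of \citet{pellet2008}. The separator $\mathbf{D}$ in Lemma~\ref{lem:sep} is the classical D-SEP set \citep{spirtes2000}.

\section{Preliminaries}
\label{sec:prelim}

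\subsection{Ancestral Graphs}

We use the usual definitions of maximal ancestral graph (MAG) and m-separation, with undirected edges allowed \citep{richardson2002}. A \emph{separator} of two vertices is a set that m-separates them. The Markov equivalence class of a MAG $\N$ is $[\N]$. Its PAG has the common adjacencies of the class, shows the marks shared by all members, and has circles elsewhere. An asterisk stands for any mark. A \emph{collider path} is a path whose interior vertices are all colliders; a single edge counts as one.

A vertex $U$ is \emph{anterior} to $V$ if $U=V$ or some path from $U$ to $V$ has a tail at the earlier end of each edge. This relation is transitive. We write $\Antp(\mathbf{X})$ for the set of vertices anterior to a member of $\mathbf{X}$. Two consequences of the definition of an ancestral graph are used without comment: the mark at $U$ on an edge to $V$ is a tail exactly when $U$ is anterior to $V$, and a vertex that carries an arrowhead meets no undirected edge.

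A path $\langle W,Q_1,\dots,Q_k,B,C\rangle$ with $k\ge1$ is \emph{discriminating} if $W$ and $C$ are non-adjacent and each $Q_i$ is a collider on the path and a parent of $C$. For $k=0$ this describes an \emph{unshielded triple}. In a MAG, for all $k\geq 0$:
\begin{enumerate}[label=(S),leftmargin=32pt]
\item Every separator of $W$ and $C$ contains $Q_1,\dots,Q_k$, and it contains $B$ exactly when $B$ is a non-collider on the path.
\end{enumerate}
Indeed, if $Q_i$ were the first one omitted, $\langle W,Q_1,\dots,Q_i,C\rangle$ would be m-connecting. Once all $Q_i$ are included, only $B$ can block the path. In particular, equivalent MAGs have the same unshielded colliders.

\subsection{Standard Results}

We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=32pt]
\item \emph{Augmentation} \citep[Theorem~3.18]{richardson2002}. The \emph{augmented graph} on a vertex set joins two vertices when a collider path inside that set connects them. A set $\bZ$ m-separates $U$ and $V$ if and only if it separates them in the augmented graph on $\Antp(\{U,V\}\cup\bZ)$.
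\item \emph{Marginalization} \citep[Section~4.2]{richardson2002}. The \emph{marginal} of a MAG $\N$ on a set $\mathbf{B}$ joins $U,V\in\mathbf{B}$ when they have no separator inside $\mathbf{B}$, with a tail at $U$ exactly when $U$ is anterior to $V$ in $\N$. It is a MAG, and its m-separations are those of $\N$ within $\mathbf{B}$.
\item \emph{Completeness of FCI} \citep{zhang2008}. Start from the skeleton of a MAG with circles everywhere and orient the unshielded colliders (Rule~0). Then exhaust Rules~1--4, Rule~5, Rules~6--7 and Rules~8--10, in this order \citep[see][Algorithm~1]{claassen2011}. The result is the PAG. The rules are recalled in Appendix~\ref{app:rules}.
\item \emph{Circle property} \citep[Lemma~A.1]{zhang2008}. If a PAG contains $A\sto B\cstar C$, then it contains $A\sto C$.
\end{enumerate}

\subsection{Problem Formulation}

A causal DAG with latent and selection variables induces a MAG $\M$ on the observed variables $\bO$, with PAG $\PAG$. As in \citet{li2026a}, we assume throughout the causal Markov and faithfulness conditions and an oracle for conditional independence. The oracle therefore answers m-separation queries in $\M$. Given $T\in\bO$, the task is to return the edges of $\PAG$ at $T$, with the marks at both ends.

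\section{Local Causal Structure Learning}
\label{sec:local}

The argument turns on two questions.
\begin{center}
\begin{minipage}{0.93\linewidth}
$\bigstar$~\textit{\textbf{Q1.} Which parts of $\PAG$ is a single blanket certain to reveal?}\\[3pt]
$\bigstar$~\textit{\textbf{Q2.} When do the blankets examined so far determine an edge of $\PAG$?}
\end{minipage}
\end{center}
Sections~\ref{sec:mb} and~\ref{sec:foundations} answer Q1, and Section~\ref{sec:algorithm} answers Q2. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Markov Blankets and Separators}
\label{sec:mb}

The blanket $\MB(X)$ consists of the $Y\ne X$ that are dependent on $X$ given $\bO\setminus\{X,Y\}$. By (F1), these are the vertices joined to $X$ by a collider path in $\M$. Put $\MBp(X)=\MB(X)\cup\{X\}$. Let $\M_X$ be the marginal of $\M$ on $\MBp(X)$, and let $\Loc_X$ be its PAG. Collider paths also supply the separators we need.

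\begin{lemma}[\textbf{Separators}]
\label{lem:sep}
Let $U,V$ be non-adjacent in a MAG, let $\mathbf{A}=\Antp(\{U,V\})$, and let $\mathbf{D}$ be the set of vertices joined to $U$ by a collider path inside $\mathbf{A}$. Then $\mathbf{D}$ and $\mathbf{A}\setminus\{U,V\}$ are both separators of $U$ and $V$.
\end{lemma}

\subsection{What One Blanket Reveals}
\label{sec:foundations}

\begin{definition}[\textbf{Head}]
A vertex $U\neq X$ is a \emph{head} of $X$ if some collider path from $X$ to $U$ in $\M$ ends with an arrowhead at $U$.
\end{definition}

\begin{lemma}[\textbf{Exact Edges}]
\label{lem:edges}
Every edge of $\M$ inside $\MBp(X)$ is an edge of $\M_X$, with the same marks. Moreover, $\M$ and $\M_X$ have the same edges at $X$, and the same edges with an arrowhead at a head of $X$.
\end{lemma}

Lemma~\ref{lem:edges} is the only local fact needed for soundness. For completeness we also need marks that $\Loc_X$ cannot miss.

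\begin{theorem}[\textbf{Bidirected Edges Are Local}]
\label{thm:bidirected}
If $X\leftrightarrow Y$ is an edge of $\PAG$, then $X\leftrightarrow Y$ is an edge of $\Loc_X$.
\end{theorem}

\subsection{The \method{} Algorithm and Its Repair}
\label{sec:algorithm}

The algorithm builds a partially marked graph $\hP$. A path in $\hP$ is \emph{potentially anterior} if no edge on it has an arrowhead at its earlier end; a single vertex counts as such a path. Algorithm~\ref{alg} shows \method{} and \methodp, which differ only in line~\ref{line:seeds}.

\begin{algorithm}[ht]
\caption{\method{} and \methodp}
\label{alg}
\begin{algorithmic}[1]
\STATE Start with $\mathrm{Waitlist}=\{T\}$ and with $\mathrm{Donelist}$ and $\hP$ empty.
\REPEAT
\STATE Take any $X\in\mathrm{Waitlist}$. Learn $\MBp(X)$ and $\Loc_X$, and record the separators found.
\STATE Copy to $\hP$ the edges of $\Loc_X$ at $X$ and those on uncovered collider paths from $X$.\label{line:copy}
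\STATE Apply Rules~1--10 to $\hP$ until nothing changes, and add $X$ to $\mathrm{Donelist}$.\label{line:orient}
\STATE $\mathrm{Seeds}\gets\{T\}$ in \method; \quad $\mathrm{Seeds}\gets\{T\}\cup\{Z: T\cto Z\text{ in }\hP\}$ in \methodp.\label{line:seeds}
\STATE $\mathrm{Waitlist}\gets$ the vertices outside $\mathrm{Donelist}$ with a potentially anterior path to a seed.
\UNTIL{no edge at $T$ has a circle ($\mathcal{R}1$) or $\mathrm{Waitlist}=\emptyset$ ($\mathcal{R}2$)}
\STATE \textbf{return} the edges of $\hP$ at $T$.
\end{algorithmic}
\end{algorithm}

\citet{li2026a} also allow a coarser waitlist, together with a rule $\mathcal{R}3$ that stops when no unprocessed vertex has a potentially anterior path to $T$. Our statements about \method{} cover that variant as well.

Their description leaves some details open. For the positive results we fix them as follows.
\begin{enumerate}[label=(C\arabic*),leftmargin=32pt]
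\item An edge is copied with all its non-circle marks, and nothing in $\hP$ is erased. This reading is supported by their Corollary~2 and is explicit in \citet{li2026b}.
\item A separator is recorded for each non-adjacent pair of $\Loc_X$. For $V\notin\MBp(X)$, the separator $\bO\setminus\{X,V\}$ from the blanket test is recorded too, as their Example~3 requires.
\item A rule treats a triple as an unshielded non-collider only when a recorded separator shows this, since an edge absent from $\hP$ may just be undiscovered. Also, a circle in a premise matches any mark. This slightly widens the printed rules, so that a tail found early cannot disable a rule later. Appendix~\ref{app:rules} lists the resulting rules.
\end{enumerate}

\begin{proposition}[\textbf{Soundness}]
\label{prop:sound}
At all times, every edge and every non-circle mark of $\hP$ belongs to $\PAG$. For $X\in\mathrm{Donelist}$, every neighbor of $X$ in $\PAG$ is a neighbor in $\hP$, and a separator is recorded for $X$ and each non-neighbor.
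\end{proposition}

\begin{definition}[\textbf{Closed Set}]
A set $\bK\subseteq\mathrm{Donelist}$ is \emph{closed} if every edge of $\hP$ between $\bK$ and a vertex $V\notin\bK$ has an arrowhead at $V$.
\end{definition}

\begin{theorem}[\textbf{Closed Sets}]
\label{thm:closed}
Let $\bK$ be closed at the end of an iteration. Then $\hP$ and $\PAG$ have the same marks on every edge with both ends in $\bK$, and the same arrowheads on every edge with one end in $\bK$.
\end{theorem}

Theorem~\ref{thm:closed} answers Q2. It leaves out tails on edges that exit $\bK$, and the next result shows that it must.

\begin{proposition}[\textbf{Counterexample}]
\label{prop:counter}
For the DAG in Fig.~\ref{fig:counter}(a), $\PAG$ contains $T\to Z$, while \method{} stops after one iteration with $T\cto Z$. More generally, let lines~\ref{line:copy} and~\ref{line:orient} be replaced by any procedure that keeps the colliders on uncovered collider paths from $X$ and makes no further queries. Then the output is still wrong for at least one of the two graphs in Fig.~\ref{fig:counter}.
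\end{proposition}

\begin{remark}
The justification of $\mathcal{R}3$ in \citet{li2026a} observes that marginalizing out the remaining variables leaves the distribution of the retained ones unchanged. It concludes that the remaining variables carry no information about marks at $T$. This inference fails for $W$ in Example~\ref{ex:counter}.
\end{remark}

We can now state the corrected form of their main theorem.

\begin{theorem}[\textbf{Soundness and Completeness}]
\label{thm:main}
Assume the causal Markov and faithfulness conditions and an independence oracle, with latent variables and selection bias allowed. For every target $T$ and every order of processing, both algorithms terminate, and:
\begin{enumerate}[label=(\alph*)]
\item \method{} returns the edges of $\PAG$ at $T$ with their marks, except that an edge $T\to Z$ may be returned as $T\cto Z$;
\item \methodp{} returns exactly the edges of $\PAG$ at $T$ with their marks. It thus identifies all direct causes and direct effects of $T$ that are identifiable from $\PAG$.
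\end{enumerate}
\end{theorem}

\begin{example}
In Fig.~\ref{fig:counter}(a), the first iteration of \methodp{} makes $U$, $V$ and $Z$ seeds. Since $\MBp(U)=\MBp(V)=\bO$, processing $U$ and $V$ copies $U\to Z\leftarrow V$ from $\Loc_U=\Loc_V=\PAG$. Rule~10 then gives $T\to Z$.
\end{example}

\subsection{Complexity Analysis}

An iteration of \methodp{} learns one blanket and one local PAG, as before, and there are at most $|\bO|$ iterations. Their number can be larger than for \method. If vertices with a potentially anterior path to $T$ are taken first, \methodp{} begins with a complete run of \method. It continues only if that run leaves an edge $T\cto Z$.

\section{Conclusion and Future Work}

\method{} is sound but not complete, because a tail on an edge out of $T$ can depend on variables that are anterior only to the other endpoint. Exploring from that endpoint restores the full guarantee. The proof is short because, once bidirected edges are known to be local, the global orientation process can be replayed inside any closed set. We have not measured the extra cost of \methodp{} on data, and a smaller extension of the waitlist may suffice.

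\appendix

\section{Supplementary Preliminaries: Orientation Rules}
\label{app:rules}

A path $\langle A,B,C\rangle$ in $\hP$ is \emph{certified} if a recorded separator of $A$ and $C$ contains $B$. Any other path, or a cycle, is certified if all its consecutive triples are. A path is \emph{potentially directed} (p.d.) if no edge on it has an arrowhead at its earlier end or a tail at its later end. Under (C3), the rules of \citet{zhang2008} read as follows.

\begin{enumerate}[label=\textbf{Rule \arabic*.},leftmargin=58pt,itemsep=1pt]
\item If $A\sto B$ and $\langle A,B,C\rangle$ is certified, set $B\to C$.
\item If $A\to B\sto C$ or $A\sto B\to C$, and $A,C$ are adjacent, set $A\sto C$.
\item If $A\sto B\sfrom C$, $\langle A,D,C\rangle$ is certified, and $D,B$ are adjacent, set $D\sto B$.
\item Let $\langle W,Q_1,\dots,Q_k,B,C\rangle$ be discriminating, with a recorded separator of $W$ and $C$. (a)~If the separator contains $B$, set $B\to C$. (b)~Otherwise set $Q_k\leftrightarrow B\leftrightarrow C$.
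\item Make every edge of a certified cycle undirected.
\item If $A-B$ is undirected and $B,C$ are adjacent, set $B\tstar C$.
\item If $A\tstar B$ and $\langle A,B,C\rangle$ is certified, set $B\tstar C$.
\item If $A\sto C$ and $A\tstar B\to C$, set $A\to C$.
\item If $A\sto C$, $\langle A,B,\dots,C\rangle$ is a certified p.d.\ path, and $\langle C,A,B\rangle$ is certified, set $A\to C$.
\item If $A\sto C$, $B\to C\leftarrow D$, the paths $\langle A,U,\dots,B\rangle$ and $\langle A,V,\dots,D\rangle$ are certified and p.d.\ (possibly $U=B$ or $V=D$), and $\langle U,A,V\rangle$ is certified, set $A\to C$.
\end{enumerate}

Each step of FCI after Rule~0 is an instance of the rule with the same number above, with ``certified triple'' read as ``unshielded non-collider of $\M$''. The reason is that Rule~0 has already oriented every unshielded collider, whereas each triple that FCI uses in this role has a circle or a tail at its middle vertex.

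\section{Proofs}
\label{app:proofs}

\subsection{Proofs of Lemmas~\ref{lem:sep} and~\ref{lem:edges}}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
If $V\in\mathbf{D}$, then $U$ and $V$ are adjacent in the augmented graph of (F1) for every $\bZ$, contrary to maximality. So $\mathbf{D}\subseteq\mathbf{A}\setminus\{U,V\}$. If $\bZ$ is either of these two sets, then $\Antp(\{U,V\}\cup\bZ)=\mathbf{A}$, and $\bZ$ contains every neighbor of $U$ in the augmented graph on $\mathbf{A}$. Now apply (F1).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
The first sentence follows from (F2). Next, a collider path that starts with an arrowhead at a head $U$ ends in $\MBp(X)$. To see this, append it to a collider path from $X$ into $U$. The result is a walk with a collider at every interior position. Unless it ends at $X$, deleting closed subwalks turns it into a collider path. In particular, the edges of $\M$ named in the lemma lie inside $\MBp(X)$, so they belong to $\M_X$.

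Conversely, take an edge of $\M_X$ between $U$ and $V$, where either $U=X$, or $U$ is a head and the edge has an arrowhead at $U$. Suppose that $U,V$ are non-adjacent in $\M$. We show that the separator $\mathbf{D}$ of Lemma~\ref{lem:sep} lies in $\MBp(X)$, which contradicts (F2). This is clear if $U=X$. Otherwise $U$ meets no undirected edge, and $U$ is not anterior to $V$, so no child of $U$ lies in $\Antp(\{U,V\})$. Every path defining $\mathbf{D}$ therefore starts with an arrowhead at $U$, and so ends in $\MBp(X)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bidirected}}

The next lemma says that Rule~2 holds in a PAG even when its directed edge is known only in one member of the class.

\begin{lemma}
\label{lem:triangle}
Let $A,C$ be adjacent in a MAG $\N$ that contains $A\to B\sto C$ or $A\sto B\to C$. If the arrowhead shown on the starred edge is in the PAG of $\N$, then so is $A\sto C$.
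\end{lemma}

\begin{proof}
In the first case $C$ is not anterior to $B$ in $\N$, hence not to $A$. So the PAG has $A\sto C$ or $C\cstar A$. The latter gives $B\sto A$ by (F4), contrary to $A\to B$. In the second case, if the PAG has $B\cstar C$, apply (F4). Otherwise, in every member of $[\N]$, the vertex $B$ is anterior to $C$ and not to $A$. Hence $C$ is never anterior to $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bidirected}]
Let $\Dis$ consist of $X$ and the vertices joined to $X$ by a bidirected path in $\M$. Every vertex of $\Dis\setminus\{X\}$ is a head of $X$, so Lemma~\ref{lem:edges} gives:
\begin{equation}
\text{$\M$ and $\M_X$ have the same edges with an arrowhead at a vertex of $\Dis$.}
\label{eq:dis}
\end{equation}
We deduce that
\begin{equation}
\text{every unshielded collider $A\leftrightarrow B\sfrom C$ of $\M$ with $B\in\Dis$ is a collider in $\Loc_X$.}
\label{eq:coll}
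\end{equation}
Both edges are in $\M_X$, so it suffices to show that $A,C$ are non-adjacent there. As $A\in\Dis$, an edge between them would have a tail at $A$, by \eqref{eq:dis}. Then $C$ is not anterior to $B$, so $C\leftrightarrow B$ and $C\in\Dis$. The edge would thus have a tail at $C$ too. This is impossible, since $A$ carries an arrowhead.

Now run FCI on $\M$ as in (F3). We show by induction that each arrowhead it places on an edge that lies inside $\Dis$ and is bidirected in $\PAG$ also appears in $\Loc_X$. This implies the theorem. Rules~1 and~4(a) produce directed edges, and Rules~5--10 produce only tails. Four cases remain.

\emph{Rule 0.} This is \eqref{eq:coll}.

\emph{Rule 2.} Here $A\leftrightarrow C$ in $\PAG$, and the premise is $A\to B\sto C$ or $A\sto B\to C$. The starred edge is bidirected in every member of $[\M]$, since $A$ is never an ancestor of $C$. So $B\in\Dis$, and by induction the arrowhead shown on that edge is in $\Loc_X$. Apply Lemma~\ref{lem:triangle} to $\M_X$.

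\emph{Rule 3.} Here $D\leftrightarrow B$ in $\PAG$, $A\sto B\sfrom C$, and $\langle A,D,C\rangle$ is an unshielded non-collider. By symmetry we may assume $D\to A$ in $\M$. Then $A\leftrightarrow B$ in $\M$, since $D$ is not an ancestor of $B$. By \eqref{eq:coll}, $A\sto B$ is in $\Loc_X$. Apply Lemma~\ref{lem:triangle} to $D\to A\sto B$ in $\M_X$.

\emph{Rule 4(b).} Here $Q_1,\dots,Q_k,B,C\in\Dis$, so $W\in\MBp(X)$. The arrowhead at $Q_k$ on $B\leftrightarrow Q_k$ is part of the premise, so it is in $\Loc_X$ by induction. Lemma~\ref{lem:triangle}, applied to $B\sto Q_k\to C$, gives the arrowhead at $C$. It remains to find the two arrowheads at $B$. Since $W\sto Q_1\to C$, the vertex $C$ is not anterior to $W$. By (F2) and \eqref{eq:dis}, $W$ and $C$ are therefore non-adjacent in $\M_X$. Take any $\N\in[\M_X]$. By Lemma~\ref{lem:sep}, the set $\Antp(\{W,C\})\setminus\{W,C\}$, computed in $\N$, separates $W$ and $C$ in $\N$, and hence in $\M$. By (S) in $\M$, it contains $Q_k$ but not $B$. So in $\N$ the vertex $B$ is anterior to neither $C$ nor $Q_k$. As $\N$ was arbitrary, both arrowheads at $B$ are in $\Loc_X$.
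\end{proof}

\subsection{Proof of Proposition~\ref{prop:sound}}

\begin{proof}
The claim about $X\in\mathrm{Donelist}$ follows from Lemma~\ref{lem:edges} and (C2). The same lemma shows that copied edges belong to $\M$. This is immediate for edges at $X$. Along a collider path from $X$, the edges already found to be in $\M$ make the next interior vertex a head, so the following edge is in $\M$ as well.

Fix any $\N\in[\M]$. We show that every non-circle mark of $\hP$ is a mark of $\N$. By (F2), the marginal of $\N$ on $\MBp(X)$ belongs to $[\M_X]$ and agrees with $\N$ on each copied edge. So the copied marks are marks of $\N$.

It remains to check that the rules preserve this property, which goes as in \citet{zhang2008}. By (S), certified triples are non-colliders in $\N$. This gives Rules~1 and~7, and Rules~2, 6 and~8 hold in any ancestral graph. In Rule~3, $D$ is anterior to $A$ or $C$ while $B$ is anterior to neither, so $B$ is not anterior to $D$. In Rule~4, Rule~2 gives $B\sto C$, and (S) decides whether $B$ is a collider. If it is not, $B$ is anterior to $C$, directly or through $Q_k$.

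Finally, by Rule~1, a certified path whose first edge has an arrowhead at its second vertex is directed from that vertex on. So an arrowhead on the cycle of Rule~5 would produce a directed cycle. In Rules~9 and~10, if $A\leftrightarrow C$ in $\N$, then one of the given paths starts with an edge directed out of $A$. That path is then directed, and $A$ is an ancestor of $C$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:closed}}

\begin{proof}
By Proposition~\ref{prop:sound}, $\hP$ contains every edge of $\PAG$ that meets $\bK$, and its non-circle marks are correct. Call an edge \emph{inner} if both its ends are in $\bK$. We make three observations.
\begin{enumerate}[label=(\roman*),leftmargin=26pt]
\item \emph{If an edge joins $V$ to a vertex of $\bK$ and has no arrowhead at $V$ in $\PAG$, then $V\in\bK$.} This holds because $\bK$ is closed.
\item \emph{On an edge with exactly one end in $\bK$, every arrowhead of $\PAG$ is in $\hP$.} The arrowhead outside $\bK$ is there by closedness. If $\PAG$ has a second one, the edge is bidirected, and Theorem~\ref{thm:bidirected} and (C1) apply.
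\item \emph{Every unshielded non-collider $\langle A,B,C\rangle$ of $\M$ with $B\in\bK$ is certified.} By (S), it suffices that some separator of $A$ and $C$ is recorded. If $A$ or $C$ is in $\bK$, use Proposition~\ref{prop:sound}. Otherwise $A\sfrom B\sto C$, so both are heads of $B$. An edge between them in $\M_B$ could not be undirected, and by Lemma~\ref{lem:edges} it could not have an arrowhead. So they are non-adjacent in $\Loc_B$, and (C2) applies.
\end{enumerate}

By (ii) and (F3), it remains to show that each mark that FCI places on an inner edge is in $\hP$. We use induction along the run of FCI. In three cases the mark is copied from a local PAG.
\begin{itemize}[leftmargin=15pt]
\item \emph{Rule 0}, for $A\sto B\sfrom C$ with $A,B\in\bK$. By Lemma~\ref{lem:edges} this is an unshielded collider of $\M_A$, so $A\sto B$ is in $\Loc_A$.
\item \emph{Rule 2 with $B\notin\bK$.} By (i), the premise is $A\to B\sto C$ and $\PAG$ has $B\leftrightarrow C$. By Theorem~\ref{thm:bidirected}, so does $\Loc_C$. Lemma~\ref{lem:triangle}, applied to $\M_C$, puts $A\sto C$ in $\Loc_C$.
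\item \emph{Rule 4(b).} The edge is bidirected in $\PAG$, so Theorem~\ref{thm:bidirected} applies.
\end{itemize}

In all other cases we show that the premise of the rule holds in $\hP$, so that line~\ref{line:orient} has drawn its conclusion. By the induction hypothesis, (ii) and (iii), three things suffice: the tails in the premise are on inner edges, all its edges meet $\bK$, and the triples to be certified have their middle vertex in $\bK$.
\begin{itemize}[leftmargin=15pt]
\item \emph{Rules 1 and 3.} The premise has no tails. Its edges meet the inner edge being oriented, and its triple is centered at an end of that edge.
\item \emph{Rule 2 with $B\in\bK$, and Rules 6--8.} By (i), all of $A,B,C$ are in $\bK$.
\item \emph{Rule 4(a).} We have $B,C\in\bK$, and the parents $Q_i$ of $C$ are in $\bK$ by (i). On the edge at $W$, only the arrowhead at $Q_1$ is required. A separator of $W$ and $C$ is recorded because $C\in\mathrm{Donelist}$, and it contains $B$ by (S).
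\item \emph{Rule 5.} The cycle is undirected in $\PAG$ and meets $\bK$, so it lies in $\bK$ by (i).
\item \emph{Rules 9 and 10.} In its last phase FCI only changes $\cto$ to $\to$. So the paths in the premise are p.d.\ in $\PAG$. They end at $C\in\bK$ or at a parent of $C$. Following them backwards with (i) shows that they lie in $\bK$. They are p.d.\ in $\hP$ by Proposition~\ref{prop:sound}.\qedhere
\end{itemize}
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
The DAG $\M$ has the edges
\[
T\to U\leftarrow R,\qquad T\to V\leftarrow R,\qquad U\to Y\leftarrow V,\qquad W\to Y,
\]
and an edge into $Z$ from each of $T,R,U,V,Y$.

Every member of $[\M]$ has the unshielded colliders $T\sto U\sfrom R$, $T\sto V\sfrom R$ and $W\sto Y\sfrom U$. The unshielded non-colliders $\langle T,U,Y\rangle$, $\langle T,V,Y\rangle$ and $\langle W,Y,Z\rangle$ then force $U\to Y$, $V\to Y$ and $Y\to Z$. The unshielded non-collider $\langle U,T,V\rangle$ forces $T\to U$ or $T\to V$. So $T$ is an ancestor of $Z$ in every member, and $\PAG$ contains $T\to Z$.

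Form $\M'$ by deleting $W\to Y$ and making the five edges at $Z$ bidirected. This graph is ancestral. Within $\bO\setminus\{W\}$, the graphs $\M$ and $\M'$ have the same m-separations. Indeed, no path passes through $W$, and $Z$ is adjacent to each of $T,R,U,V,Y$. For two of these five, a conditioning set containing $Z$ connects them through $Z$ in both graphs. A set omitting $Z$ blocks every path through $Z$, and each other path has the same status in both graphs. Every non-adjacent pair among the five is separated in $\M$ by one of $\emptyset$, $\{T,R\}$ and $\{U,V\}$, so $\M'$ is a MAG. It is induced by a DAG with one latent parent for each bidirected edge. Generic linear Gaussian models on the two DAGs are Markov and faithful.

In both graphs $\MBp(T)=\bO\setminus\{W\}$. The first iteration therefore receives the same answers and builds the same $\hP$ for both. Each neighbor $U,V,Z$ of $T$ is the middle of an unshielded collider of $\Loc_T$ with ends $T$ and $R$. So $\hP$ has an arrowhead at the far end of every edge at $T$. No other vertex has a potentially anterior path to $T$, and the algorithm stops.

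A correct output has a tail at $T$ on the edge to $Z$ for $\M$. It cannot have one for $\M'$, which contains $T\leftrightarrow Z$. So the common output is wrong for at least one of them. For Algorithm~\ref{alg} itself, Proposition~\ref{prop:sound} applied to both graphs shows that the mark is a circle.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Each iteration processes a new vertex, so both algorithms terminate. Since $T$ is processed first, Proposition~\ref{prop:sound} shows that the output has the right adjacencies and that its non-circle marks are correct. This settles termination by $\mathcal{R}1$.

Otherwise, let $\bK$ be the set of vertices with a potentially anterior path to a seed in the final $\hP$. Then $T\in\bK$, and the stopping condition ($\mathcal{R}2$ or $\mathcal{R}3$) gives $\bK\subseteq\mathrm{Donelist}$. A vertex joined to $\bK$ by an edge with no arrowhead at its own end also has such a path. So $\bK$ is closed.

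Let $Z$ be a neighbor of $T$. If $Z\in\bK$, both marks on the edge are correct by Theorem~\ref{thm:closed}. If $Z\notin\bK$, the edge has an arrowhead at $Z$. By the same theorem, the only possible error is then $T\cto Z$ in place of $T\to Z$. This proves (a). In \methodp, an edge $T\cto Z$ makes $Z$ a seed and so puts $Z$ in $\bK$. The error therefore cannot occur, which proves (b).
\end{proof}

\end{document}
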